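# On the complexity of the weakest constraint qualification for sharp local minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the Guignard constraint qualification, the sharp local minimizers of a nonlinear program are its strong Karush-Kuhn-Tucker (KKT) points, which can be recognized by linear programming. We determine how hard it is to check this hypothesis for polynomial problems with rational data. At a given rational point the Abadie constraint qualification is $\forall\exists\mathbb R$-complete, whereas the Guignard constraint qualification is complete for the subclass with Boolean universal variables. Both results persist for quadratic constraints and at sharp local minimizers. Deciding whether either condition holds everywhere, or whether every sharp local minimizer is a strong KKT point, is $\forall\exists\mathbb R$-complete. The existence of a sharp local minimizer, and even of an isolated feasible point, is $\exists\forall\mathbb R$-complete. If the only nonlinear constraint is one inequality of fixed degree at least five, the Guignard condition at a given point keeps its complexity, while the Abadie condition drops to $\forall\mathbb R$.

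**KEYWORDS**
Sharp local minimizer, strong Karush-Kuhn-Tucker point, Guignard constraint qualification, Abadie constraint qualification, theory of the reals, isolated point

**AMS CLASSIFICATION**
90C30, 90C60, 68Q17, 14P10

## 1. Introduction

Let $f$ and the components of $g$ and $h$ be polynomials on $\mathbb R^n$ with rational coefficients, and let $X$ be the feasible set of

$$P:\quad \min_x f(x)\quad\text{s.t.}\quad g(x)\le0,\ h(x)=0 .$$

A point $\bar x\in X$ is a *sharp local minimizer* if, for some $\alpha>0$, all $x\in X$ near $\bar x$ satisfy $f(x)\ge f(\bar x)+\alpha\|x-\bar x\|$. Let the columns of $\nabla g_A(\bar x)$ be the gradients of the active inequalities. Stein and Volk [1] call $\bar x\in X$ a *strong KKT point* if

$$\operatorname{rank}(\nabla g_A(\bar x),\nabla h(\bar x))=n \tag{1}$$

holds and $\nabla f(\bar x)+\nabla g_A(\bar x)\lambda+\nabla h(\bar x)\mu=0$ has a solution with $\lambda>0$.

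The two notions are linked by the tangent cone and the linearization cone at $\bar x$,

$$T=\bigcap_{\varepsilon>0}\operatorname{cl}T_\varepsilon\quad\text{with}\quad T_\varepsilon=\{d\mid \exists\, t\in(0,\varepsilon]:\ \bar x+td\in X\},$$

$$L=\{d\mid \nabla g_A(\bar x)^\intercal d\le0,\ \nabla h(\bar x)^\intercal d=0\}.$$

One always has $T\subseteq L$. The Abadie constraint qualification (ACQ) requires $T=L$. The Guignard constraint qualification (GCQ) requires equality of the polar cones $T^\circ$ and $L^\circ$, that is, $\operatorname{cl}\operatorname{conv}T=L$.

**Example 1.1.** For $\psi(u)=\psi_0+\psi_1u+\psi_2u^2$ minimize $x_1$ subject to

$$0\le x_2\le x_1,\qquad 0\le x_3\le x_1^2,\qquad x_3=\psi_0x_1^2+\psi_1x_1x_2+\psi_2x_2^2 .$$

The origin is a sharp local minimizer. The cone $L$ is generated by the vectors $(1,u,0)$ with $u\in[0,1]$, and such a vector is tangent if and only if $\psi(u)\in[0,1]$. The ACQ demands this for every $u\in[0,1]$, the GCQ only for $u\in\{0,1\}$.

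**Theorem 1.2** ([1, Lem. 2.4, 2.5, 3.1, 3.3, Prop. 3.5]). *Let $\bar x\in X$.*

*a) $\bar x$ is a sharp local minimizer if and only if $\nabla f(\bar x)^\intercal d>0$ for all $d\in T\setminus\{0\}$, that is, $-\nabla f(\bar x)\in\operatorname{int}T^\circ$.*

*b) $\bar x$ is a strong KKT point if and only if the same holds with $L$ in place of $T$.*

*c) The inclusion*

$$\operatorname{int}T^\circ\subseteq\operatorname{int}L^\circ \tag{2}$$

*holds if and only if $\operatorname{int}T^\circ=\emptyset$ or the GCQ holds.*

We call (2) the *sharp constraint qualification* (SCQ). It says that $\bar x$ is a strong KKT point for every objective function for which it is a sharp local minimizer. At a sharp local minimizer it coincides with the GCQ, which is therefore the weakest constraint qualification there [1, Th. 4.1], in analogy to [2]. At other points the SCQ may hold vacuously while the GCQ fails.

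Strong KKT points were introduced in [1] to make a topological condition algorithmically tractable. We ask whether the hypothesis (2) has a tractable form as well, and whether weakening the ACQ to the GCQ changes the cost of verification. The table gives the answers. Each entry other than the first is a completeness result for a class defined in Section 2.

| Property | At a given rational point | On the feasible set |
|---|---|---|
| strong KKT point | polynomial time | somewhere: $\exists\mathbb R$ |
| sharp local minimizer | $\forall\mathbb R$ | somewhere: $\exists\forall\mathbb R$ |
| SCQ | $\forall^{\rm D}\exists\mathbb R$ | everywhere: $\forall\exists\mathbb R$ |
| GCQ | $\forall^{\rm D}\exists\mathbb R$ | everywhere: $\forall\exists\mathbb R$ |
| ACQ | $\forall\exists\mathbb R$ | everywhere: $\forall\exists\mathbb R$ |

Testing local minimality and deciding the existence of a local minimizer are NP-hard already in quadratic programming [3,4]. Constraint qualifications have been studied for perturbed semialgebraic systems [5] and for generic parametric families [6]. We are not aware of an earlier determination of the complexity of the ACQ or the GCQ.

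The closest work is that of Bürgisser and Cucker [7] on topological properties of semialgebraic sets. Their result on the isolatedness of a given point essentially contains the $\forall\mathbb R$ entry above. For the existence of an isolated point they obtained a lower bound at the first level of the real hierarchy and an upper bound at the second. Theorem 5.6 closes this gap in the Turing model. Other complete problems at the second level appear in [8,9]. The complement of $\forall^{\rm D}\exists\mathbb R$ was used by Blanc and Hansen [10] for a hardness result on evolutionarily stable strategies.

Section 2 collects tools from complexity theory, and Section 3 relates the GCQ to the edges of $L$. Sections 4 and 5 establish the two columns of the table. Section 6 treats problems with a single nonlinear constraint, and Section 7 contains final remarks.

## 2. Real complexity classes and small parameters

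We use the Turing model and polynomial-time many-one reductions. Input polynomials are lists of monomials with binary coefficients and unary exponents.

The class $\exists\mathbb R$ consists of the problems reducible to the truth of sentences $\exists x\in\mathbb R^k:\varphi(x)$, where $\varphi$ is a Boolean combination of polynomial equations and inequalities. The classes $\forall\mathbb R$, $\forall\exists\mathbb R$ and $\exists\forall\mathbb R$ are defined likewise by their blocks of quantifiers. A language $\mathcal L$ belongs to $\forall^{\rm D}\exists\mathbb R$ if there are $\mathcal L'\in\exists\mathbb R$ and a polynomial $m$ with

$$w\in\mathcal L\iff (w,b)\in\mathcal L'\ \text{ for all } b\in\{0,1\}^{m(|w|)} .$$

This class contains $\exists\mathbb R$. Since $\mathrm{NP}\subseteq\exists\mathbb R$, it also contains the level $\Pi_2^p$ of the polynomial hierarchy.

For a system $F$ of integer polynomials of degree at most two in $(u,v)\in\mathbb R^m\times\mathbb R^k$, with $m,k\ge1$, define the compact set

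$$S(F)=\{u\in[0,1]^m\mid \exists\, v\in[0,1]^k:\ F(u,v)=0\}.$$

Systems of any fixed degree can be brought into this form by introducing variables for monomials, since these again range in $[0,1]$. The completeness of bounded sentences with one equation of fixed degree, due to Schaefer and Štefankovič, therefore reads as follows.

**Theorem 2.1** ([9]). *a) Deciding $S(F)\ne\emptyset$ is $\exists\mathbb R$-complete.*

*b) Deciding $S(F)=[0,1]^m$ is $\forall\exists\mathbb R$-complete.*

**Lemma 2.2.** *Deciding $\{0,1\}^m\subseteq S(F)$ is $\forall^{\rm D}\exists\mathbb R$-complete. In particular, $\forall^{\rm D}\exists\mathbb R\subseteq\forall\exists\mathbb R$.*

**Proof.** Membership is clear. Let $\mathcal L$ and $\mathcal L'$ be as above. By Theorem 2.1a we can map $(w,b)$ in polynomial time to a quadratic system which has a zero in a unit cube if and only if $(w,b)\in\mathcal L'$. Write each coefficient as a difference of two nonnegative binary numbers. After padding, the numbers of variables, equations and bits depend only on $|w|$.

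For fixed $w$, construct in polynomial time a circuit of NAND gates which computes these bits from $b$, and express each gate by an equation $y=1-y'y''$. The coefficients become linear functions of the gate variables. We obtain one cubic system which, for Boolean $b$, is solvable in a unit cube if and only if $(w,b)\in\mathcal L'$. Reducing its degree gives $F$. □

We say that a statement about $\varepsilon_1,\dots,\varepsilon_k$ holds *eventually* if it is true under the prefix

$$\exists\delta_1>0\ \forall\varepsilon_1\in(0,\delta_1)\ \cdots\ \exists\delta_k>0\ \forall\varepsilon_k\in(0,\delta_k).$$

Finite conjunctions of such statements hold eventually. By induction on $k$, a nonzero polynomial $\sum_\beta c_\beta\varepsilon^\beta$ eventually has the sign of its *dominant coefficient*, the nonzero $c_\beta$ with lexicographically smallest $(\beta_k,\dots,\beta_1)$. In particular, every semialgebraic set with empty interior is eventually avoided.

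The next lemma replaces small parameters by repeated squares. This technique is known from the elimination of generic and infinitesimal quantifiers [7,11].

**Lemma 2.3.** *There is a constant $c$ with the following property. Let $\Phi(w,\varepsilon_1,\dots,\varepsilon_k)$ be a prenex formula of length $\ell\ge2$ with at most two quantifier blocks. For an integer $N\ge\ell^c$ put $E=2^N$ and $e(\tau)=(\tau,\tau^E,\dots,\tau^{E^{k-1}})$.*

*a) For every real vector $w$, the formula $\Phi(w,\cdot)$ holds eventually if and only if $\forall\delta>0\ \exists\tau\in(0,\delta):\Phi(w,e(\tau))$.*

*b) If $w$ is absent, $\Phi$ holds eventually if and only if it holds at $e(2^{-E})$.*

**Proof.** By quantifier elimination [12, Th. 14.16], $\Phi$ is equivalent to a Boolean combination of sign conditions on finitely many integer polynomials. Their degrees are at most $D$ and their coefficients have modulus at most $2^D$, where $\log D$ is polynomial in $\ell$. Choose $c$ so that $E>(k+1)D$.

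Fix $w$, and consider one of these polynomials which does not vanish identically in $\varepsilon$. The substitution $\varepsilon=e(\tau)$ turns $\varepsilon^\beta$ into $\tau^{\beta_1+\beta_2E+\dots+\beta_kE^{k-1}}$. Since $E>D$, these exponents are distinct, and the smallest one belongs to the dominant coefficient. Hence the polynomial takes its eventual sign at $e(\tau)$ for all small $\tau>0$. This proves a).

If $w$ is absent, the dominant coefficient has modulus at least one. The moduli of the others sum to at most $(D+1)^k2^D<2^E$. The eventual sign is therefore attained at $\tau=2^{-E}$. □

The vector $e(2^{-E})$ arises from $1/2$ by $kN$ squarings, and $e(\tau)$ arises from $\tau$ in the same way. Thus, for existential $\Phi$, the statement that $\Phi$ holds eventually can be rewritten in polynomial time as a $\forall\exists$ formula in $w$. If $w$ is absent, it can be rewritten as an existential sentence.

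## 3. Edges of the linearization cone

We begin with a standard fact from convex analysis.

**Lemma 3.1.** *One has $\operatorname{int}T^\circ=\emptyset$ if and only if there are $d^0,\dots,d^n\in T$, not all zero, with $\sum_id^i=0$. If $\operatorname{int}T^\circ\neq\emptyset$, then $\operatorname{conv}T$ is closed.*

**Proof.** The case $T=\{0\}$ is trivial. Otherwise let $K$ be the convex hull of the unit vectors in $T$, a compact set. The interior of $T^\circ$ consists of the linear forms which are negative on $K$. By separation it is empty if and only if $0\in K$, and Carathéodory's theorem yields the first assertion. If $0\notin K$, the cone generated by $K$ is closed. □

**Proposition 3.2.** *At a sharp local minimizer the GCQ holds if and only if (1) is satisfied and $T$ contains every extreme ray of $L$.*

**Proof.** By Theorem 1.2a and Lemma 3.1 the GCQ means $\operatorname{conv}T=L$. In this case $L^\circ=T^\circ$ has interior points, so $L$ contains no line, which is (1). A generator of an extreme ray of $L$ is a sum of elements of $T\subseteq L$. These all lie on the ray, so the ray is contained in $T$. Conversely, under (1) the polyhedral cone $L$ is pointed and hence generated by its extreme rays. □

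Only finitely many directions thus have to be examined. We next extend Example 1.1 so that each of them encodes a system of equations. Algebraic sets with prescribed tangent cones are constructed in [13], but we also have to control $L$ and the size of the description.

With the quadratic forms $\widehat F(s,z)=s^2F(z/s)$, $z\in\mathbb R^{m+k}$, consider

$$
\begin{aligned}
P(F):\quad \min_{t,\xi,s,z}\ t\quad\text{s.t.}\quad&0\le\xi_i\le t\ \ (i\le m),\qquad 0\le z_j\le s\ \ (j\le m+k),\\
&s=t^2,\qquad z_i=t\xi_i\ \ (i\le m),\qquad \widehat F(s,z)=0 .
\end{aligned}
$$

For $S\subseteq[0,1]^m$ put $C(S)=\{0\}\cup\{\tau(1,u,0,0)\mid\tau>0,\ u\in S\}$.

**Lemma 3.3.** *The origin is a strong KKT point and a sharp local minimizer of $P(F)$, with $T=C(S(F))$ and $L=C([0,1]^m)$. The ACQ holds there if and only if $S(F)=[0,1]^m$, and the GCQ if and only if $\{0,1\}^m\subseteq S(F)$.*

**Proof.** Linearizing $s=t^2$ gives $d_s=0$, and the bounds on $z$ then give $d_z=0$. The remaining equations add no restriction. This proves the formula for $L$, and Theorem 1.2 shows that the origin is a strong KKT point and a sharp local minimizer.

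The feasible points other than the origin are

$$(t,\ tu,\ t^2,\ t^2(u,v))\qquad\text{with}\quad t>0,\quad (u,v)\in[0,1]^{m+k},\quad F(u,v)=0 .$$

Division by $t$ and the compactness of $S(F)$ yield the formula for $T$. The extreme rays of $L$ correspond to $u\in\{0,1\}^m$, so Proposition 3.2 completes the proof. □

## 4. Constraint qualifications at a given point

In this section the input consists of $P$ and a rational point $\bar x\in X$. The strong KKT property is decided by a rank computation and a linear program.

Our upper bounds do not assume that $\bar x$ is a sharp local minimizer. The cone $\operatorname{conv}T$ then need not be closed, which is why the first of the following existential formulas has three small parameters:

$$
\begin{aligned}
\Psi(\bar x,r,\varepsilon_1,\varepsilon_2,\varepsilon_3):\quad&\exists\, d^1,\dots,d^n\in T_{\varepsilon_3}:\ \ \varepsilon_2\textstyle\sum_i\|d^i\|^2\le1,\ \ \|r-\sum_id^i\|^2\le\varepsilon_1,\\
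\Theta(\bar x,\varepsilon):\quad&\exists\, d^0,\dots,d^n\in T_\varepsilon:\ \ \tfrac12\le\textstyle\sum_i\|d^i\|^2\le2,\ \ \|\sum_id^i\|^2\le\varepsilon,\\
\Lambda(\bar x,\varepsilon):\quad&\exists\, d\in T_\varepsilon:\ \ \tfrac12\le\|d\|^2\le2,\ \ \nabla f(\bar x)^\intercal d\le\varepsilon .
\end{aligned}
$$

**Lemma 4.1.** *For all $\bar x\in X$ and $r\in\mathbb R^n$, rational or not,*

*a) $r\in\operatorname{cl}\operatorname{conv}T$ if and only if $\Psi$ holds eventually,*

*b) $\operatorname{int}T^\circ=\emptyset$ if and only if $\Theta$ holds eventually,*

*c) $\bar x$ is not a sharp local minimizer if and only if $\Lambda$ holds eventually.*

**Proof.** Let $r\in\operatorname{cl}\operatorname{conv}T$ and $\varepsilon_1>0$. By Carathéodory's theorem there are $d^1,\dots,d^n\in T$ with $\|r-\sum_id^i\|^2<\varepsilon_1$. For small $\varepsilon_2$ they also satisfy $\varepsilon_2\sum_i\|d^i\|^2<1$. For every $\varepsilon_3>0$ they can be approximated from $T_{\varepsilon_3}$ without violating these inequalities.

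Conversely, let $\Psi$ hold eventually. Fix a small $\varepsilon_1$, then a small $\varepsilon_2$, and let $\varepsilon_3$ tend to zero. The vectors $d^i$ stay bounded, and their cluster points lie in $T$. Hence $\operatorname{dist}(r,\operatorname{conv}T)^2\le\varepsilon_1$, which proves a).

By the same approximation and compactness arguments, $\Theta$ holds eventually if and only if $T$ contains vectors as in Lemma 3.1. Likewise, $\Lambda$ holds eventually if and only if some $d\in T\setminus\{0\}$ satisfies $\nabla f(\bar x)^\intercal d\le0$. This gives b) and, by Theorem 1.2a, c). □

**Theorem 4.2.** *At a given rational feasible point,*

*a) sharp local minimality is $\forall\mathbb R$-complete,*

*b) the GCQ and the SCQ are $\forall^{\rm D}\exists\mathbb R$-complete,*

*c) the ACQ is $\forall\exists\mathbb R$-complete.*

*Hardness holds for linear objective functions and constraints of degree at most two. In b) and c) it holds at strong KKT points, and in c) even if the GCQ is known to be satisfied.*

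**Proof.** a) Membership follows from Lemmas 4.1c and 2.3b. If the objective function of $P(F)$ is replaced by $-t$, then by Lemma 3.3 the origin is a sharp local minimizer if and only if $S(F)=\emptyset$. Theorem 2.1a yields hardness.

b) The rational cone $L$ is generated by rational vectors whose encoding length is polynomially bounded in that of the input [14, Th. 10.2]. The GCQ therefore holds if and only if every rational vector $r$ within this length bound satisfies

$$r\notin L\qquad\text{or}\qquad r\in\operatorname{cl}\operatorname{conv}T .$$

By Lemmas 4.1a and 2.3b this is an $\exists\mathbb R$ property of $(P,\bar x,r)$. The quantifier over $r$ is Boolean, so the GCQ lies in $\forall^{\rm D}\exists\mathbb R$. For the SCQ we add the alternative $\operatorname{int}T^\circ=\emptyset$, which is an $\exists\mathbb R$ property by Lemma 4.1b. Hardness follows from Lemmas 2.2 and 3.3, since the two conditions agree at the origin of $P(F)$.

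c) The ACQ is the $\forall\exists$ sentence

$$\forall r\in L\ \ \forall\varepsilon>0\ \ \exists\, d\in T_\varepsilon:\ \|d-r\|^2\le\varepsilon . \tag{3}$$

For hardness, replace a given $F$ by the system of all products $F_l(u,v)\,u_i(1-u_i)$ and reduce its degree to two. The resulting $F'$ satisfies $S(F')=S(F)\cup\{0,1\}^m$, so the GCQ holds at the origin of $P(F')$. As $S(F)$ is closed, $S(F')$ is the whole cube if and only if $S(F)$ is. Now apply Lemma 3.3 and Theorem 2.1b. □

**Corollary 4.3.** *Unless $\mathrm{NP}=\mathrm{coNP}$, neither the validity nor the violation of the GCQ at sharp local minimizers of quadratically constrained problems has certificates of polynomial size which can be checked in polynomial time. Testing the ACQ at a given point reduces to testing the GCQ at a given point if and only if $\forall^{\rm D}\exists\mathbb R=\forall\exists\mathbb R$.*

**Proof.** By Theorem 4.2b the first problem is $\Pi_2^p$-hard, hence both NP-hard and coNP-hard. The second assertion follows from the completeness statements b) and c). □

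## 5. Constraint qualifications on the whole feasible set

The input is now $P$ alone. In the reductions it is convenient to specify polynomials by arithmetic circuits with rational constants and the operations $+,-,\times$. Circuits for their partial derivatives, and for the constants from Lemma 2.3b, can be constructed in polynomial time.

**Lemma 5.1.** *Constraints given by circuits can be transformed in polynomial time into constraints of degree at most two whose feasible set is the graph of a polynomial map $\chi$ over $X$. At corresponding points, $T$ and $L$ are replaced by their images under one injective linear map.*

**Proof.** Introduce a variable and its defining equation for each gate, and impose the constraints on the output variables. The gate equations are triangular. They are equivalent to $y=\chi(x)$, and their linearization is equivalent to $d_y=D\chi(\bar x)d_x$. By the chain rule, both cones are mapped by $d\mapsto(d,D\chi(\bar x)d)$. □

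This transformation preserves isolated points, the ACQ, the GCQ and, by Lemma 3.1, the SCQ. For $f=0$ it also preserves sharp local minimizers and strong KKT points, which are then characterized by $T=\{0\}$ and $L=\{0\}$, respectively.

**Lemma 5.2.** *The existence of a strong KKT point lies in $\exists\mathbb R$. The existence of a sharp local minimizer and that of an isolated feasible point lie in $\exists\forall\mathbb R$. The validity of the ACQ, of the GCQ and of the SCQ on all of $X$ each lie in $\forall\exists\mathbb R$, as does the statement that every sharp local minimizer is a strong KKT point.*

**Proof.** A point $x\in X$ is a strong KKT point if and only if there are $\lambda$, $\mu$ and a matrix $Y$ with

$$\nabla f(x)+\nabla g(x)\lambda+\nabla h(x)\mu=0,\qquad(\nabla g(x)\operatorname{diag}(\lambda),\nabla h(x))\,Y=I,$$

where $\lambda_i>0$ if $g_i(x)=0$, and $\lambda_i=0$ otherwise. This is an existential formula in $x$. Sharp local minimality and isolatedness are $\exists\forall$ formulas by definition. This proves all assertions except those on constraint qualifications.

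The condition $r\in L$ is quantifier-free in $(\bar x,r)$. For the ACQ it thus suffices to quantify (3) over $\bar x\in X$. By Lemmas 4.1 and 2.3a, both $r\in\operatorname{cl}\operatorname{conv}T$ and $\operatorname{int}T^\circ=\emptyset$ are $\forall\exists$ formulas of polynomial length in $(\bar x,r)$, and so is their disjunction. Quantifying over $\bar x\in X$ and $r\in L$ settles the GCQ and the SCQ. □

For the lower bounds we fix a system $F$ and put

$$p(u,v)=\|F(u,v)\|^2,\qquad \widehat p(u,s,z)=s^4p(u,z/s),\quad z\in\mathbb R^k .$$

The polynomial $\widehat p$ is homogeneous of degree four in $(s,z)$. The next proof removes unwanted degenerate points by a small perturbation, in the spirit of [5].

**Theorem 5.3.** *Deciding whether the GCQ holds everywhere in $X$ is $\forall\exists\mathbb R$-complete, and so is the same problem for the ACQ. Hardness holds for constraints of degree at most two.*

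**Proof.** Membership is part of Lemma 5.2. For $\gamma>0$ let $X_\gamma$ be the set of all $(u,t,z)$ with

$$0\le u_i\le1,\qquad 0\le z_j\le t^2,\qquad \widehat p(u,t^2,z)\le\gamma t^8 .$$

For $t\ne0$ the coordinate change $z=t^2v$ turns these constraints into positive multiples of the constraints $(u,v)\in[0,1]^{m+k}$ and $p(u,v)\le\gamma$. By the semialgebraic Sard theorem [15], the restrictions of $p$ to the relatively open faces of the cube, vertices included, have finitely many critical values. For all small $\gamma$ the active gradients are therefore linearly independent, so the ACQ holds at all feasible points with $t\ne0$.

The other feasible points are $(u,0,0)$ with $u\in[0,1]^m$. There $L$ consists of the vectors $(d,\tau,0)$ with $\tau\in\mathbb R$ and $d$ tangent to the cube at $u$.

Let $S(F)=[0,1]^m$. For small $\theta>0$ choose a zero $v_\theta\in[0,1]^k$ of $p(u+\theta d,\cdot)$. The points $(u+\theta d,\theta\tau,\theta^2\tau^2v_\theta)$ are feasible, so $(d,\tau,0)\in T$. Hence, for all small $\gamma$, the ACQ holds everywhere in $X_\gamma$.

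Let $S(F)\neq[0,1]^m$. For all small $\gamma$ there is then some $u\in[0,1]^m$ with $p(u,v)>\gamma$ for all $v\in[0,1]^k$. For such $u$, every feasible point near $(u,0,0)$ has $t=0$. Since $(0,1,0)\in L$, the GCQ fails at $(u,0,0)$.

The validity of the ACQ on $X_\gamma$ and the existence of such a $u$ are formulas in $\gamma$ with two quantifier blocks. By Lemma 2.3b one explicit value $\gamma=2^{-E}$ serves in both cases. Lemma 5.1 and Theorem 2.1b complete the proof. □

This construction does not settle the SCQ, because the GCQ may fail only at points where $T$ contains a line. Moreover, the sharp local minimizers of $P$ form a countable semialgebraic, hence finite, set. One might therefore expect a Boolean quantifier to suffice for them, as it did for the edges of $L$. The next two lemmas allow us to show that a real quantifier can nevertheless be encoded. The first is a variant of the fact that semialgebraic functions have small subdifferential graphs [16].

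**Lemma 5.4.** *Let $G(u,w)$ be a polynomial, with $u\in\mathbb R^m$. For all $a\in\mathbb R^m$ outside a semialgebraic set with empty interior, the critical points of $G(u,w)+a^\intercal u$ have only finitely many different components $u$.*

**Proof.** Partition $\{\nabla_wG=0\}$ into finitely many smooth semialgebraic manifolds $M$, and put $\pi=-\nabla_uG$. By the semialgebraic Sard theorem, every $a$ outside a semialgebraic set with empty interior is a regular value of all maps $\pi|_M$ [15]. The critical points in question form the sets $M\cap\pi^{-1}(a)$.

On $M$ we have $dG=-\pi^\intercal du$, so $R=G+\pi^\intercal u$ satisfies $dR=u^\intercal d\pi$. Near a point of $M\cap\pi^{-1}(a)$, complete $\pi$ to local coordinates $(\pi,\theta)$ of $M$. Then $\partial R/\partial\pi=u$ and $\partial R/\partial\theta=0$, which implies $\partial u/\partial\theta=0$. Thus $u$ is locally constant on $M\cap\pi^{-1}(a)$. This semialgebraic set has finitely many connected components. □

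**Lemma 5.5.** *Let $Q\ge0$ be a polynomial with zero set $Z$. Let $Z_1\neq\emptyset$ be open and closed in $Z$, and let $O$ be an open set containing $Z_1$. Then, eventually in $(\varepsilon,b)$, the system*

$$\nabla Q(y)+2\varepsilon y+b=0 \tag{4}$$

*has a solution in $O$ at which its Jacobian is nonsingular.*

**Proof.** Let $\rho$ be the least norm of a point in $Z_1$, and let $K$ be the compact set of points in $Z_1$ with this norm. Choose a compact neighborhood $B\subseteq O$ of $K$ with $B\cap Z\subseteq Z_1$.

The function $Q$ is positive on the compact set $\{y\in\operatorname{bd}B\mid\|y\|\le\rho\}$. For small $\varepsilon>0$ it follows that $Q(y)+\varepsilon\|y\|^2>\varepsilon\rho^2$ on all of $\operatorname{bd}B$, while equality holds on $K$. For such $\varepsilon$ and all small $b$, the function $Q(y)+\varepsilon\|y\|^2+b^\intercal y$ therefore attains its minimum over $B$ at an interior point. This point solves (4).

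For fixed $\varepsilon$, the vectors $b$ for which (4) has a singular solution form a semialgebraic set with empty interior, by Sard's theorem. This set is eventually avoided. □

**Theorem 5.6.** *a) It is $\exists\forall\mathbb R$-complete to decide whether $P$ has a sharp local minimizer, and also whether $X$ has an isolated point.*

*b) It is $\forall\exists\mathbb R$-complete to decide whether every sharp local minimizer of $P$ is a strong KKT point, and also whether the SCQ holds everywhere in $X$.*

*Hardness holds for $f=0$ and constraints of degree at most two.*

**Proof.** Membership is part of Lemma 5.2. From $F$ we shall construct, in polynomial time, circuits for constraints with these properties:

(i) If $S(F)=[0,1]^m$, then $T$ contains a line at every feasible point.

(ii) Otherwise there is an isolated feasible point at which $L$ contains a line.

In case (i) we have $\operatorname{int}T^\circ=\emptyset$ everywhere. Hence there are neither isolated points nor sharp local minimizers, and the SCQ holds everywhere. In case (ii) the isolated point is a sharp local minimizer, is not a strong KKT point, and violates the SCQ. All hardness assertions then follow from Theorem 2.1b and Lemma 5.1.

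*Construction.* Put

$$\widetilde p(u,v)=p(u,v)\prod_{i=1}^mu_i(1-u_i),\qquad \phi(u)=\min_{v\in[0,1]^k}\widetilde p(u,v).$$

On the cube, $\phi$ is positive exactly on $(0,1)^m\setminus S(F)$. As a Lagrangian for the maximization of $\phi$ we use

$$G(u,w)=r+\sum_{i=0}^m\lambda_i\big(\widetilde p(u,v^i)-r\big)-\sum_{i=0}^m\sum_{j=1}^k\mu_{ij}\big(v^i_j(1-v^i_j)-\sigma_{ij}^2\big),$$

where $w=(r,\lambda,v^0,\dots,v^m,\mu,\sigma)$. With $y=(u,w)$ let

$$Q_a(y)=\|\nabla_y(G(u,w)+a^\intercal u)\|^2 .$$

For parameters $(a,\varepsilon,b)$, to be fixed below, the constraints on $(y,t,z)$ are

$$\nabla Q_a(y)+2\varepsilon y+b=0,\qquad 0\le u_i\le1,\qquad 0\le z_j\le t^2,\qquad\widehat p(u,t^2,z)=0 . \tag{5}$$

*Proof of (i).* Let $(y,t,z)$ be feasible. If $t\ne0$, put $v=z/t^2$. If $t=0$, then $z=0$, and we let $v\in[0,1]^k$ be any zero of $p(u,\cdot)$. In both cases the curve $\tau\mapsto(y,\tau,\tau^2v)$, $\tau\in\mathbb R$, is feasible and passes through the given point with nonzero velocity. This proves (i) for all values of the parameters.

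*Proof of (ii).* As $S(F)$ is closed and is not the whole cube, the maximum of $\phi$ on the cube is positive. For small $a$, a maximizer $u^*$ of $\phi(u)+a^\intercal u$ on the cube thus satisfies $\phi(u^*)>0$, so that $u^*\in(0,1)^m\setminus S(F)$.

Let $V$ be the set of minimizers of $\widetilde p(u^*,\cdot)$ on $[0,1]^k$. By Danskin's theorem [17], the derivative of $\phi$ at $u^*$ in direction $d$ is $\min_{v\in V}\nabla_u\widetilde p(u^*,v)^\intercal d$. Maximality and separation show that $-a$ lies in the convex hull of these gradients. Hence there are $v^0,\dots,v^m\in V$ and $\lambda\ge0$ with

$$\sum_i\lambda_i=1,\qquad a+\sum_i\lambda_i\nabla_u\widetilde p(u^*,v^i)=0 .$$

Put $r=\phi(u^*)$ and $\sigma_{ij}=(v^i_j(1-v^i_j))^{1/2}$. If $0<v^i_j<1$, then $\partial_{v_j}\widetilde p(u^*,v^i)=0$, and we put $\mu_{ij}=0$. Otherwise $\sigma_{ij}=0$, and we put

$$\mu_{ij}=\lambda_i\,\partial_{v_j}\widetilde p(u^*,v^i)/(1-2v^i_j).$$

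With these choices all partial derivatives of $G+a^\intercal u$ vanish. So $Q_a$ has a zero with first component $u^*$.

By Lemma 5.4, eventually in $a$, the zeros with $u=u^*$ form an open and closed subset of the zero set of $Q_a$. We apply Lemma 5.5 with $O=\{y\mid u\in(0,1)^m\setminus S(F)\}$. It shows that the following statement holds eventually in $(a,\varepsilon,b)$:

> The first equation in (5) has a solution $y=(u,w)$ with nonsingular Jacobian such that $u\in[0,1]^m$ and $p(u,v)>0$ for all $v\in[0,1]^k$.

With existential variables for the gates and for the inverse of the Jacobian, this is an $\exists\forall$ formula of polynomial length. We fix $(a,\varepsilon,b)=e(2^{-E})$ as in Lemma 2.3b. This choice does not depend on which case occurs, and in case (ii) it makes the statement true.

For the corresponding $y$ the point $(y,0,0)$ is feasible. By nonsingularity, all nearby feasible points have the same component $y$. None of them has $t\ne0$, since $z/t^2$ would be a zero of $p(u,\cdot)$ in $[0,1]^k$. Thus $(y,0,0)$ is isolated. Finally, (5) depends on $t$ only through $t^2$, so $L$ contains the $t$-axis. □

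The corresponding existence problem for strong KKT points lies one level lower.

**Proposition 5.7.** *Deciding whether $P$ has a strong KKT point is $\exists\mathbb R$-complete, even for $f=0$ and constraints of degree at most two.*

**Proof.** Membership is part of Lemma 5.2. With $\zeta=(u,v)$ and $y=(\zeta,\sigma)$, the polynomial

$$Q(y)=p(\zeta)+\sum_j\big(\zeta_j(1-\zeta_j)-\sigma_j^2\big)^2$$

is coercive, and it has a zero if and only if $S(F)\ne\emptyset$. Impose the constraints (4) and $Q(y)\le\gamma$, with parameters $(\gamma,\varepsilon,b)$.

If $Q$ has no zero, the feasible set is eventually empty. Otherwise Lemma 5.5 with $Z_1=Z$ and $O=\{Q<\gamma\}$ eventually provides a feasible point with $L=\{0\}$, which is a strong KKT point. The existence of such a point is an existential formula in the parameters. Lemmas 2.3b and 5.1 and Theorem 2.1a yield hardness. □

## 6. Application to problems with a single nonlinear constraint

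We return to a given rational point, and assume that all constraints except one inequality $g_0(x)\le0$ are affine. This restriction simplifies the ACQ, but not the GCQ.

**Theorem 6.1.** *Fix $\Delta\ge5$. For problems whose only nonlinear constraint is one inequality of degree at most $\Delta$, the ACQ at a given rational point lies in $\forall\mathbb R$. The GCQ at such a point is $\forall^{\rm D}\exists\mathbb R$-complete, even at strong KKT points.*

**Proof.** In $P(F)$ keep the linear inequalities, add $s\le t$, and replace the equations by

$$(t-s)\Big((s-t^2)^2+\sum_{i\le m}(z_i-t\xi_i)^2+\|\widehat F(s,z)\|^2\Big)\le0 .$$

This polynomial has degree five and a vanishing gradient at the origin. Hence $L$ is the cone defined by the linear inequalities, and the origin is a strong KKT point. Near the origin, the feasible set is the union of the face $L\cap\{s=t\}$ and the feasible set of $P(F)$. The extreme rays of $L$ outside this face are generated by $(1,u,0,0)$ with $u\in\{0,1\}^m$. By Proposition 3.2 and Lemma 3.3, the GCQ is equivalent to $\{0,1\}^m\subseteq S(F)$. Lemma 2.2 and Theorem 4.2b give completeness.

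For the ACQ we may assume $\bar x=0$ and $g_0(0)=0$, since it holds if $g_0$ is inactive. Let $K$ be the cone defined by the active affine constraints, and put $a=\nabla g_0(0)$. If $a^\intercal d<0$ for some $d\in K$, such directions are tangent and dense in $L$, and the ACQ holds. This case is recognized by linear programming.

Otherwise $L=K\cap a^\perp$. By Hoffman's error bound [18] there is a constant $H$ such that each $x\in K$ has some $x'\in L$ with $\|x-x'\|\le Ha^\intercal x$. For $x\in K$ near the origin it follows that

$$g_0(x')=g_0(x)-a^\intercal x+o(1)\|x-x'\|\le g_0(x).$$

If $x$ is feasible, then also $a^\intercal x=o(\|x\|)$, and hence $\|x-x'\|=o(\|x\|)$. So $T$ is the tangent cone of $\{x\in L\mid g_0(x)\le0\}$.

If $g_0$ vanishes on $\operatorname{span}L$, the ACQ holds. Otherwise let $g_*$ be the lowest nonzero homogeneous part of this restriction. Then

$$\{d\in L\mid g_*(d)<0\}\subseteq T\subseteq\{d\in L\mid g_*(d)\le0\}.$$

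Since $g_*\ne0$ on a dense subset of $L$ and $T$ is closed, the ACQ holds if and only if $g_*\le0$ on $L$. For fixed $\Delta$ this universal sentence can be constructed in polynomial time. □

Complementarity constraints can violate the GCQ, as recalled in [1, Ex. 5.2]. One such constraint already makes this hard to detect. The link between extreme rays and directed cycles used below is known from the study of elementary flux modes [19].

**Theorem 6.2.** *For linear programs with one additional complementarity constraint $x_1,x_2\ge0$, $x_1x_2\le0$, sharp local minimality and the ACQ at a given rational point can be decided in polynomial time. The GCQ at a given rational sharp local minimizer is coNP-complete.*

**Proof.** If $(\bar x_1,\bar x_2)\ne0$, then $T=L$. Otherwise $T$ is the union of the faces $L\cap\{d_1=0\}$ and $L\cap\{d_2=0\}$. Sharp local minimality is decided by the strong KKT test on the two corresponding linear programs. The ACQ holds if and only if one of the two faces equals $L$, which is decided by linear programming.

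By Proposition 3.2, the GCQ fails at a sharp local minimizer of this kind if and only if (1) fails or $L$ has an extreme ray with $d_1,d_2>0$. This gives membership in coNP.

For hardness, minimize the total flow over the nonnegative circulations of a digraph, with the complementarity constraint imposed on two given arcs. The zero circulation is a sharp local minimizer, and the extreme rays of $L$ correspond to the simple directed cycles. The GCQ thus fails if and only if some simple directed cycle contains both arcs. This is the directed two disjoint paths problem, which is NP-complete [20]. □

## 7. Final remarks

At a given point, passing from the ACQ to the GCQ replaces a real universal quantifier by a Boolean one. Whether this makes the test strictly easier is, by Corollary 4.3, equivalent to $\forall^{\rm D}\exists\mathbb R\neq\forall\exists\mathbb R$, a separation which we do not prove. We also leave open the least degree for which the hardness assertion of Theorem 6.1 holds.
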